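# Hardness of Personalized Misinformation Limitation on Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to protect one user from a rumor. Under the independent cascade model, the task is to block $k$ nodes or edges so that a given target $w$ is as unlikely as possible to be reached. We ask whether a good solution can be found when the budget may be exceeded.

On directed networks, we show that this problem is equivalent to Minimum Label Cut, up to a factor 4 in the budget and a polynomial change of size. One direction is randomized and has a small additive error. It follows that, for an absolute constant $c>0$ and every $\varepsilon>0$, it is NP-hard to tell apart two cases on $n$-node networks: $k$ deletions bring the probability down to $n^{-c}$, or any $2^{\log^{1-\varepsilon}n}k$ deletions leave it at least $1-n^{-c}$. This holds for every fixed common edge probability $p\in(0,1)$. If $p$ is part of the input, the second case persists even after $p$ is divided by $n^c$.

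On undirected networks with any fixed $p\in(0,1)$, the same gap is NP-hard for every constant budget factor. Under the Exponential Time Hypothesis it remains hard for the factor $n^{c/\log\log n}$. These lower bounds also hold for minimizing the total expected spread.

### Categories and Subject Descriptors

F.2.2 [**Nonnumerical Algorithms and Problems**]; G.3 [**Probability and Statistics**]

### Keywords

Personalization; Social Networks; Influence Minimization; Hardness of Approximation

## 1. INTRODUCTION

Guo et al. [1] proposed measuring influence by the probability of reaching one given user $w$. This probability is submodular in the seed set, so greedy seeding is a $(1-1/e)$-approximation. Among their applications they list personal misinformation limitation. In its most direct form, that application reverses the objective: the source is given, and we remove users or links in order to keep it away from $w$.

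Does this problem have a comparable guarantee? The natural goal is a *bicriteria* algorithm, which spends somewhat more than the budget and comes close to the optimum. For the total spread, such algorithms exist when every edge transmits with certainty [3], and for some classes of networks with random transmission [4]. Babay et al. [4] describe the general case as open. Two examples show what randomness changes.

**Example 1.** If every edge has probability 1, then $w$ is safe exactly when the blocked set separates it from the source. A minimum cut solves the problem.

**Example 2.** Take a community of $t$ users, each linked to the source and to $w$ with probability $t^{-2/3}$. If the community is connected by certain edges, $w$ is reached with probability $1-o(1)$. If its internal edges are blocked, the probability falls to at most $t^{-1/3}$. So $w$ is protected although $t$ disjoint routes to it remain.

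A general lower bound has to overcome three obstacles.

- **Relaxation.** The bound must survive a much larger budget and a much weaker goal. We also allow the algorithm to slow down every edge at no cost.
- **Reuse.** Strong inapproximability usually comes from one decision being used in many constraints. If two routes of a cascade share a blockable node, a rumor can enter by one and leave by the other.
- **Symmetry.** In an undirected network, every route can also be traveled backwards.

Our main construction lets many routes share one pool of blockable elements, with almost no leakage between them. This makes directed blocking equivalent to Minimum Label Cut, in which one choice deletes an arbitrary set of arcs (Theorems 1 and 2). For undirected networks we nest Example 2 inside itself (Theorem 3). Both constructions rule out constant-factor bicriteria algorithms for every fixed edge probability $p\in(0,1)$, unless NP $\subseteq$ BPP (Theorems 4 and 5).

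Section 2 defines the problem. Section 3 gives the reductions, and Section 4 chooses their parameters. Section 5 discusses related work and Section 6 concludes.

**Table 1: Symbols and notations**

| Symbol | Meaning |
|---|---|
| $G,\ n$ | Network and its number of nodes |
| $s,\ w$ | Source and target |
| $B,\ k$ | Blocked set and budget |
| $\alpha$ | Factor by which the budget may be exceeded |
| $\sigma$ | Factor by which edge probabilities are divided |
| $R_w(B),\ R_w^\sigma(B)$ | Probability of reaching $w$, before and after the division |
| $\Gamma$ | Label Cut instance |
| $\mathcal S,\ X$ | Switch network and a set of removed switches |
| $\Phi_\lambda(X)$ | Probability of reaching $w$ in $\mathcal S$ at speed $\lambda$ |

## 2. PERSONALIZED MISINFORMATION LIMITATION PROBLEM

Table 1 lists the main symbols. Throughout, $c>0$ is a small absolute constant, which may shrink from one statement to the next.

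### 2.1 Preliminaries

In the independent cascade (IC) model, each edge $e$ is *live* independently with probability $p_e$. A node is activated if a live path leads to it from $s$ [2]. An undirected edge may be given one coin for both directions, since a cascade tries it at most once.

An instance of *Label Cut* [5] is a directed multigraph $\Gamma$ with terminals $s\ne w$ and one label on each arc. A *label cut* is a set of labels whose arcs meet every path from $s$ to $w$. The goal is a smallest label cut.

We use three published results.

- **Dinur and Safra [6].** Let $\varepsilon>0$. Given a monotone formula of size $m$ and an integer $j$, it is NP-hard to decide between these cases: some satisfying assignment has at most $j$ true variables, or each has more than $2^{\log^{1-\varepsilon}m}j$.
- **Håstad [7].** A 3SAT formula can be mapped in polynomial time to one with exactly three literals per clause, so that satisfiable formulas stay satisfiable. If the input is unsatisfiable, no assignment satisfies more than a $0.9$ fraction of the new clauses.
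- **The BK inequality [8].** For independent edges, the probability that several increasing events occur on disjoint sets of live edges is at most the product of their probabilities.

The Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [9].

### 2.2 Objective Function

A blocked set $B$ consists of nodes other than $s,w$ (*node blocking*) or of edges (*edge blocking*). All our statements hold for both versions. Define

$$R_w(B)=\mathbb P(s\text{ reaches }w\text{ in }G-B),\qquad \mathrm{OPT}_k=\min_{|B|\le k}R_w(B).\tag{1}$$

Let $R_w^\sigma(B)$ be the same probability when each $p_e$ is replaced by $p_e/\sigma$. The problem $\mathrm{Gap}(\alpha,\sigma)$ is to distinguish the following cases, given $G$ and $k$.

- **Yes:** some $B$ with $|B|\le k$ has $R_w(B)\le n^{-c}$.
- **No:** every $B$ with $|B|\le\alpha k$ has $R_w^\sigma(B)\ge1-n^{-c}$.

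Suppose that on Yes-instances an algorithm finds at most $\alpha k$ deletions with $R_w^\sigma\le1/2$. Simulating its output then solves $\mathrm{Gap}(\alpha,\sigma)$ with bounded error. So NP-hardness of the gap problem excludes even this weak guarantee, unless NP $\subseteq$ BPP.

In our hard instances all edges have the same probability $p$. There are two regimes.

- **Regime F (fixed).** A rational $p\in(0,1)$ is fixed in advance, and $\sigma=1$.
- **Regime S (slowed).** The value $p$ is part of the input, and $\sigma\ge1$.

### 2.3 Properties of Objective Function

It is convenient to design instances with unequal probabilities and with parts that cannot be blocked. We first show that the objective in Eq. (1) can simulate both.

A *switch network* $\mathcal S$ is a directed or undirected graph with terminals $s,w$ and two kinds of links.

- A *switch* is live unless it is removed.
- A *fixed link* $e$ cannot be removed and has an intensity $\mu_e$. At *speed* $\lambda$, it is live with probability $1-e^{-\lambda\mu_e}$, independently of other links.

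Let $\Phi_\lambda(X)$ be the probability that $s$ reaches $w$ at speed $\lambda$ after the switches in $X$ are removed. We say that $\mathcal S$ has *size at most $N$* if it has at most $N$ nodes, at most $N$ links, and all intensities lie in $[1/N,N]$.

**LEMMA 1.** *Let $\mathcal S$ have size at most $N$, where $N$ is sufficiently large (depending on $p$ in regime F). Let $\sigma\le N$ and $\tau=2\sigma^8$. In either regime, one can construct in polynomial time an integer $b$ and a network $G$ with $N\le n\le N^{C}$ nodes, where $C$ is an absolute constant. The network is undirected if $\mathcal S$ is, and it has these properties.*

*(a) For every $X$ there is a set $B$ of size $b|X|$ such that, in $G-B$, the probability of reaching $w$ or any neighbor of $w$ is at most $\Phi_4(X)$.*

*(b) From every $B$ with $|B|\le Nb$ one can compute an $X$ with $|X|\le2|B|/b$ and $R_w^\sigma(B)\ge\Phi_{1/\tau}(X)-1/N$.*

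PROOF. In regime S put $p=1/N$. In both regimes let $b=\lceil N\sigma^2/p^2\rceil$. We need a path length $\ell\ge2$ with

$$p^{-\ell}\ge2N^2b.\tag{2}$$

In regime F take the least such $\ell$, and in regime S take $\ell=8$. In both cases $2\sigma^\ell=\tau$.

Replace each switch by $b$ paths of length 2. Replace each fixed link $e$ by $\lceil\mu_ep^{-\ell}\rceil$ paths of length $\ell$. By Eq. (2), a fixed link has at least $2Nb$ paths. Let $\Pi$ be the total number of paths.

Replace each node by a clique on $M=\Pi+(Nb)^2$ nodes, with arcs in both directions if $\mathcal S$ is directed. Choose one node in each terminal clique as the new terminal. Attach the paths to the cliques so that they are pairwise node-disjoint and avoid the terminals. Give every edge probability $p$. The bounds on $n$ are immediate.

*(a)* For each switch in $X$, block the middle node, or one edge, of each of its paths. A fixed link has at most $2\mu_ep^{-\ell}$ paths. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, one of them is entirely live with probability at most $1-e^{-4\mu_e}$. These events are independent. Contracting the cliques shows that the clique of $w$ is reached with probability at most $\Phi_4(X)$.

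*(b)* Replace each blocked edge by one of its nonterminal endpoints. This can only lower $R_w^\sigma$, so we may assume that $B$ consists of nodes. Each node breaks at most one path. Let $X$ be the set of switches with at least $b/2$ broken paths. Then $|X|\le2|B|/b$.

Now use edge probability $p/\sigma$, and note that $(p/\sigma)^2\ge N/b$.

- A switch outside $X$ has a live unbroken path, except with probability $e^{-N/2}$.
- Two unblocked nodes of a clique have at least $M/2$ unblocked common neighbors. There is a live path from the first to the second, except with probability $e^{-MN/(2b)}\le e^{-\sqrt M}$.

The total probability of these failures is at most $Ne^{-N/2}+NM^2e^{-\sqrt M}\le1/N$.

Finally, at least half of the paths of each fixed link are unbroken. One of them is live with probability at least $1-e^{-\mu_e/\tau}$, independently across links. This proves (b). □

## 3. APPROXIMATION-PRESERVING REDUCTIONS

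We reduce Label Cut to directed blocking, then give the converse, and then treat undirected networks.

### 3.1 From Label Cut to blocking

Each label will become a pool of switches, shared by all arcs with that label. Each arc views the pool as a square grid. A rumor enters along a few random rows and leaves along a few random columns. Rows and columns of the same arc always meet. We arrange that a row of one arc rarely meets a column of another.

**Example 3.** Index 16 switches by bits $(a,b,a',b')$. Arc $e$ uses $(a,b)$ as the row and $(a',b')$ as the column. Arc $f$ uses $(a,b')$ as the row and $(a',b)$ as the column. A row of $e$ meets every column of $e$. It meets only half of the columns of $f$, because the two must agree on $b$. The average number of common switches is 1 in both cases, but in the second case they are concentrated on fewer pairs. Longer strings make such pairs polynomially rare.

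**THEOREM 1.** *Given a Label Cut instance $\Gamma$, one can construct in polynomial time a directed network and an integer $u$ with the following properties. They hold in regime F, and in regime S with $\sigma=n^c$.*

*(a) Every label cut $J$ gives a blocked set $B$ with $|B|=u|J|$ and $R_w(B)\le n^{-c}$.*

*(b) From every $B$ with $R_w^\sigma(B)<1-n^{-c}$, one can compute in polynomial time a label cut of size at most $4|B|/u$.*

PROOF. Let $\Gamma$ have $m$ arcs, and discard unused labels and isolated nonterminal nodes. Let $Q$ be the least power of 2 that exceeds $m$ and a large constant. Put $g=32\log_2Q$ and $W=2^g=Q^{32}$.

*Rows and columns.* Give each arc $e$ a word $\kappa_e\in\{0,1\}^g$, so that distinct words differ in at least $g/4$ positions. Greedy selection succeeds: by Hoeffding's inequality, each chosen word excludes at most an $e^{-g/8}\le Q^{-4}$ fraction of all words.

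A *cell* is a binary array $z=(z_{a,i})$ with $a\in\{0,1\}$ and $1\le i\le g$. There are $W^2$ cells. Define

$$\mathrm{row}_e(z)=(z_{\kappa_e(i),\,i})_{i\le g},\qquad \mathrm{col}_e(z)=(z_{1-\kappa_e(i),\,i})_{i\le g}.\tag{3}$$

These maps have two properties.

- **(P1)** The map $z\mapsto(\mathrm{row}_e(z),\mathrm{col}_e(z))$ is a bijection onto $\{0,1\}^g\times\{0,1\}^g$.
- **(P2)** If $e\ne f$, then $\mathrm{row}_e(z)$ and $\mathrm{col}_f(z)$ agree wherever $\kappa_e$ and $\kappa_f$ differ. So the pair $(\mathrm{row}_e(z),\mathrm{col}_f(z))$ takes at most $W^22^{-g/4}=W^2/Q^8$ values.

*The switch network.* Keep the nodes of $\Gamma$. For each label and each cell, create a directed switch between two new nodes. The $W^2$ switches of a label form its *pool*. For each arc $e=(v,v')$, create $W$ row nodes and $W$ column nodes, indexed by $\{0,1\}^g$. Add these fixed links:

- an *entry* from $v$ to each row node of $e$, and an *exit* from each column node of $e$ to $v'$, all of intensity $Q^2/W$;
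- for each switch $z$ in the pool of the label of $e$, a link from the row node $\mathrm{row}_e(z)$ to the tail of the switch, and a link from its head to the column node $\mathrm{col}_e(z)$, both of intensity $Q^2$.

This network has size at most $N=Q^{66}$. Apply Lemma 1, taking $\sigma=\lfloor(Q/2)^{1/8}\rfloor$ in regime S, so that $\tau\le Q$ in both regimes. Put $u=bW^2$. For small $c$ we have $1/Q\le n^{-c}$, and $\sigma\ge n^c$ in regime S. Since $R_w^\sigma$ decreases with $\sigma$, it suffices to prove (b) for this $\sigma$.

*Proof of (a).* Let $X$ be the union of the pools of $J$. Say that a *leak* occurs if, for some arcs $e\ne f$ and some cell $z$, both the entry to $\mathrm{row}_e(z)$ and the exit from $\mathrm{col}_f(z)$ are live. By (P2), at speed 4,

$$\mathbb P(\text{leak})\le m^2\cdot\frac{W^2}{Q^8}\cdot\Big(\frac{4Q^2}{W}\Big)^2\le\frac{16}{Q^2}\le\frac1Q.\tag{4}$$

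Between consecutive nodes of $\Gamma$, a live path uses an entry of some arc $e$, a switch outside $X$, and an exit of some arc $f$. If there is no leak, then $e=f$. The path then projects to a walk in $\Gamma$ that avoids the labels in $J$, and no such walk leads from $s$ to $w$. Hence $\Phi_4(X)\le1/Q$, and Lemma 1(a) gives the claim.

*Proof of (b).* If $|B|>Nb$, return all labels. There are at most $N/W^2<|B|/u$ of them.

Otherwise take $X$ from Lemma 1(b). Let $J$ be the set of labels that have at least half of their pool in $X$. Then

$$|J|\le2|X|/W^2\le4|B|/u.$$

Suppose that $J$ is not a label cut, and fix a path from $s$ to $w$ in $\Gamma$ that avoids $J$.

Let $e=(v,v')$ be an arc of this path. By (P1), its pool is a $W\times W$ grid, and at least half of the switches remain. So at least $W/3$ rows each retain at least $W/4$ switches. We work at speed $1/\tau\ge1/Q$.

1. The entry of one of these rows is live, except with probability $e^{-Q/3}$.
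2. Fix such a row. One of its remaining switches lies in a column with a live exit, except with probability $e^{-Q/4}$.
3. Fix such a switch. The two links joining it to its row and column are live, except with probability $2e^{-Q}$.

Thus $v$ reaches $v'$ except with probability $4e^{-Q/4}$. A union bound along the path and Lemma 1(b) give

$$R_w^\sigma(B)\ge1-4Qe^{-Q/4}-1/N\ge1-1/Q\ge1-n^{-c}.$$

This contradicts the assumption on $B$. □

Consider an algorithm that, whenever $\mathrm{OPT}_k\le n^{-c}$, uses $\alpha k$ deletions and merely achieves $R_w^\sigma<1-n^{-c}$. Run it with $k=uj$ for each $j\le m$, and keep the smallest label cut obtained from Theorem 1(b). The result is a $4\alpha$-approximation for Label Cut.

### 3.2 From blocking to Label Cut

Conversely, an approximation for Label Cut gives near-optimal protection, with no slowing of the edges. The reduction is a standard use of sample averages.

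**THEOREM 2.** *Suppose Label Cut with $m$ arcs has a polynomial-time $\rho(m)$-approximation, where $\rho$ is nondecreasing and efficiently computable. Then, for any network, budget $k$ and $\varepsilon\in(0,1)$, a randomized algorithm finds $B$ such that, with probability at least $0.9$,*

$$|B|\le\rho\big((n/\varepsilon)^{O(1)}\big)\,k\quad\text{and}\quad R_w(B)\le\mathrm{OPT}_k+\varepsilon.$$

*Its running time is polynomial in the input size and $1/\varepsilon$.*

PROOF. Let $L\le n^2$ be the number of blockable elements. Sample $D=\lceil2(L+4)/\varepsilon^2\rceil$ live-edge graphs. By Hoeffding's inequality and a union bound over all $2^L$ sets, with probability at least $0.9$ every $R_w(B)$ is within $\varepsilon/2$ of its empirical value.

Turn each sample into a labeled directed graph. For edge blocking, label each arc by the edge it comes from. For node blocking, split each nonterminal node into an arc labeled by that node, and call all other arcs *protected*. Drop the arcs into $s$ and out of $w$.

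For $0\le j\le D$, build $\Gamma_j$ on the junctions $(i,l)$ with $0\le i\le D$ and $0\le l\le j+1$.

- Join $(i-1,l)$ to $(i,l)$ by a protected arc.
- Join $(i-1,l)$ to $(i,l+1)$ by a copy of sample $i$.

The terminals are $(0,0)$ and $(D,j+1)$. A set $B$ is a label cut of $\Gamma_j$ exactly when at most $j$ samples remain connected after blocking $B$. Represent each protected arc by $L+1$ parallel arcs with fresh labels.

Let $\rho$ be the ratio at the largest size of any $\Gamma_j$. If $\rho k\ge L$, block everything. Otherwise run the approximation on every $\Gamma_j$, and take the least $j$ whose output has at most $\rho k$ labels. This output destroys no protected arc, so its fresh labels can be discarded.

The chosen $j$ is at most the number of samples left connected by an optimal set of size at most $k$. The uniform sampling bound now gives $R_w(B)\le\mathrm{OPT}_k+\varepsilon$. □

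### 3.3 Undirected networks

The pools of Section 3.1 need directions, since otherwise a rumor could pass from one row to another. For undirected networks we instead build communities of communities. Breaking up a community requires breaking up a vertex cover of its subcommunities, and the resulting gap multiplies at each level.

**THEOREM 3.** *Given a 3SAT formula with $m\ge2$ clauses and integers $r,\sigma\ge1$, one can construct in time $(mr\sigma)^{O(r)}$ an undirected network with $n\ge2^r$ nodes and a budget $k$. This can be done in regime S, and in regime F with $\sigma=1$. With $\alpha=\frac15(1.0009)^r$, the output satisfies the Yes condition of $\mathrm{Gap}(\alpha,\sigma)$ if the formula is satisfiable, and the No condition otherwise.*

PROOF. *The template.* Apply Håstad's reduction, and let $m'$ be the resulting number of clauses. Form the graph with one vertex per literal occurrence, joining occurrences that are in the same clause or are complementary. Its independence number is the largest number of simultaneously satisfiable clauses.

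Let $H$ consist of 21 copies of this graph, with all edges between different copies. It has $h=63m'$ vertices. If the formula is satisfiable, $H$ has an independent set $I^*$ of size $h/63$. Otherwise, a nonempty independent set lies in one copy, has at most $0.9m'$ vertices, and has at least $60m'$ neighbors. Writing $\partial I$ for the set of neighbors of $I$, the unsatisfiable case gives

$$|I|\le0.015\,|\partial I|\quad\text{for every independent set }I.\tag{5}$$

*The switch network.* Let $Q$ be the maximum of $h$, $r$, $\tau=2\sigma^8$ and a large constant. Put

$$K=Q^9,\qquad T=Q^{21},\qquad t_1=\dots=t_{r-1}=T,\qquad t_r=T^r.$$

A *level-0 block* is a star with $P_0=T$ leaves, called *ports*. Its edges are switches, and the network has no other switches.

A *level-$j$ block* has one *class* for each vertex of $H$. Each class consists of $t_j$ blocks of level $j-1$, so the block has $P_j=ht_jP_{j-1}$ ports. Any two ports in adjacent classes are joined by a fixed link of intensity

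$$\mu_j=\frac{K}{t_jP_{j-1}^2}.\tag{6}$$

Take one level-$r$ block, and join both $s$ and $w$ to every port with intensity $K/P_r$. Since $P_r=h^rT^{2r}\le Q^{43r}$, the size is at most $N=Q^{90r}$. Apply Lemma 1 and set

$$k=b\,(62/63)^rP_r.$$

*Satisfiable formulas.* To *shatter* a level-0 block, remove all its switches. To shatter a higher block, shatter every sub-block in the classes outside $I^*$. Let $X$ shatter the top block. Then $b|X|=k$.

Work at speed 4. In a shattered level-$j$ block, let $\chi_j$ be the maximum, over ports $v$, of the expected number of ports connected to $v$ inside the block. We have $\chi_0=1$. We claim that

$$\chi_j\le2P_{j-1}\qquad(1\le j\le r).\tag{7}$$

Write $P=P_{j-1}$. By induction, or directly when $j=1$, we have $\chi_{j-1}\le2P/T$.

Define two matrices indexed by the ports of the block. Let $\mathbf G(v,v')$ be the probability that $v,v'$ are connected inside one sub-block. Let $\mathbf A(v,v')$ be the probability of a live level-$j$ link between them. A simple path splits at its level-$j$ links into edge-disjoint pieces. By the BK inequality, the vector of expected numbers of connected ports is therefore at most

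$$\sum_{i\ge0}\mathbf G(\mathbf A\mathbf G)^i\mathbf 1.\tag{8}$$

Put $\Delta=4hK$. The row sums of $\mathbf A$ are at most $4\mu_jP_j=\Delta/P$. Define a vector $f$ that equals $2P$ on the classes in $I^*$ and $P/\Delta$ elsewhere.

Since $I^*$ is independent, links from its classes lead only to ports with value $P/\Delta$. On those classes,

$$\mathbf G(\mathbf 1+\mathbf Af)\le P(1+1)=2P.$$

On the other classes, using $6\Delta^2\le96Q^{20}\le T$,

$$\mathbf G(\mathbf 1+\mathbf Af)\le\frac{2P}{T}(1+2\Delta)\le\frac P\Delta.$$

So $f\ge\mathbf G\mathbf 1+\mathbf G\mathbf Af$. Iterating this inequality bounds Eq. (8) by $f$, which proves Eq. (7).

Summing over the first and last ports of a path from $s$ to $w$, we obtain

$$\Phi_4(X)\le\Big(\frac{4K}{P_r}\Big)^2P_r\,\chi_r\le\frac{32K^2}{ht_r}\le Q^{18-21r}\le N^{-1/30}.$$

Lemma 1(a) gives the Yes condition.

*Unsatisfiable formulas.* Let $|B|\le\alpha k$, which is less than $Nb$. Lemma 1(b) gives a set $X$ with

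$$|X|\le\tfrac25\,(1.0009\cdot62/63)^rP_r.\tag{9}$$

Work at speed $1/\tau\ge1/Q$, and reveal the links level by level. A component inside a level-$j$ block is *large* if it has at least $P_j/Q^2$ ports. Let $S_j$ be the set of ports that are not in a large component of their level-$j$ block.

A star that loses fewer than half of its switches keeps all its other ports in a large component. Hence $|S_0|\le2|X|$.

Now fix a level-$j$ block, and write $t=t_j$, $P=P_{j-1}$ and $\delta=10^{-4}$. Call a class *dead* if less than a $\delta$ fraction of its ports lie outside $S_{j-1}$, and *alive* otherwise. An alive class contains between $\delta t$ and $Q^2t$ large components of level $j-1$.

We show that, with high probability, all these components in two adjacent alive classes become connected. View them as the vertices of a random bipartite graph with sides of sizes $n_1,n_2\ge\delta t$. By Eq. (6), each possible edge is absent, independently, with probability at most

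$$\exp\big(-\mu_j(P/Q^2)^2/Q\big)=e^{-Q^4/t}.$$

If the graph is disconnected, no edge leaves some nonempty proper vertex set $Z$. Let $Z$ contain fractions $x,y$ of the two sides. Passing to the complement if necessary, assume $x+y\le1$. The number of possible edges leaving $Z$ is

$$n_1n_2(x+y-2xy)\ge n_1n_2(x+y)/2\ge\delta t|Z|/2.$$

So the probability of disconnection is at most

$$\sum_{i\ge1}(2Q^2t)^ie^{-\delta Q^4i/2}\le2e^{Q^2-Q^3}.$$

Here we used $r\le Q$, which gives $2Q^2t\le e^{Q^2}$ for large $Q$. The number of pairs of classes, over all blocks and levels, is at most $rP_rh^2\le e^{Q^2}$. Hence all these bipartite graphs are connected, except with probability $2e^{2Q^2-Q^3}$. Assume that they are.

A component merged in this way has at least $\delta tP\ge P_j/Q^2$ ports, so it is large at level $j$. A port of $S_j\setminus S_{j-1}$ must therefore lie in a dead class, or in an alive class whose neighbors are all dead.

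Let the block have $d$ dead classes. The alive classes with only dead neighbors form an independent set, so by Eq. (5) there are at most $0.015d$ of them. The block thus contains at most $(\delta+0.015)\,dtP$ ports of $S_j\setminus S_{j-1}$. It contains at least $(1-\delta)\,dtP$ ports of $S_{j-1}$. Summing over blocks,

$$|S_j|\le1.0152\,|S_{j-1}|.\tag{10}$$

Since $1.0152\cdot1.0009<63/62$, Eqs. (9) and (10) give $|S_r|\le\frac45P_r$. So the top block has a large component. Each terminal has a live link to it, except with probability $e^{-Q^6}$.

All the failure probabilities sum to at most $e^{-Q^2}\le1/N$. By Lemma 1(b), $R_w^\sigma(B)\ge1-2/N$, which gives the No condition. □

## 4. PARAMETER STUDY

### 4.1 Parameters $\alpha$ and $\sigma$

**THEOREM 4.** *The following hold for both node blocking and edge blocking.*

*(a) On directed networks, for every $\varepsilon>0$, $\mathrm{Gap}(2^{\log^{1-\varepsilon}n},\sigma)$ is NP-hard in regime F, and in regime S with $\sigma=n^c$.*

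*(b) On undirected networks in regime F, $\mathrm{Gap}(\alpha,1)$ is NP-hard for every constant $\alpha\ge1$. Under ETH, it has no polynomial-time algorithm for $\alpha=n^{c/\log\log n}$.*

*(c) On undirected networks in regime S, under ETH, $\mathrm{Gap}(\alpha,\sigma)$ has no polynomial-time algorithm for $\alpha=\sigma=2^{c\sqrt{\log n}}$.*

PROOF. *(a)* Turn a monotone formula into a Label Cut instance. A variable becomes an arc labeled by it, an AND becomes a parallel composition, and an OR becomes a series composition. The label cuts are exactly the satisfying sets of variables. Apply the Dinur–Safra theorem with $\varepsilon/2$, and then Theorem 1 with $k=uj$. Passing from $\varepsilon/2$ to $\varepsilon$ absorbs the factor 4 and the polynomial growth in size.

*(b)* For constant $\alpha$, use Theorem 3 with constant $r$. For the second claim take $r=\lceil\sqrt m\rceil$. Then $r\le\log_2n=O(r\log m)=o(m)$, and so $r=\Omega(\log n/\log\log n)$. A polynomial-time algorithm would decide 3SAT in time $2^{o(m)}$.

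*(c)* Take $r=\lceil m^{1/3}\rceil$ and $\sigma=2^r$. Then $\log n=O(r^2)=o(m)$, and both $\alpha$ and $\sigma$ are $2^{\Omega(\sqrt{\log n})}$. □

### 4.2 From One User to the Whole Network

In global influence minimization, any node other than $s$ may be blocked, and the objective is the expected spread.

**THEOREM 5.** *After decreasing $c$, Theorem 4 holds with $R_w$ and $R_w^\sigma$ replaced by the corresponding expected fraction of all nodes that $s$ reaches.*

PROOF. Take a hard instance with $n$ nodes and write $\eta=n^{-c}$. Replace $w$ by $n^3$ pairwise nonadjacent copies, each with the neighbors of $w$.

In the Yes case, Lemma 1(a) bounds by $\eta$ the probability of reaching any of these neighbors. The expected spread is therefore at most $n+\eta n^3$.

In the No case we have $\alpha k<n^2$, because blocking everything protects $w$. Each blocked element touches at most one copy of $w$. An untouched copy, together with the other original nodes, forms the original instance with at most $\alpha k$ deletions. So the expected spread is at least $(n^3-n^2)(1-\eta)$.

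Dividing by the new number of nodes, $n^3+n-1$, gives the claim. □

## 5. RELATED WORK

Kempe et al. [2] established the submodular approach to seeding, and Guo et al. [1] applied it to a single target. The probability of reaching the target is a two-terminal reliability. Feng, Fu and Guo [10] recently gave a fully polynomial randomized approximation scheme for it. The difficulty shown here is therefore in choosing the blocked set, not in evaluating it.

One line of work designs blocking algorithms. Kimura et al. [11] studied link blocking, and node blocking under IC remains an active topic [12, 13]. Hayrapetyan et al. [3] gave constant-factor bicriteria algorithms when all probabilities are 1. Theorem 5 shows that these cannot be extended to any fixed $p\in(0,1)$, unless NP $\subseteq$ BPP. Babay et al. [4] obtained bicriteria guarantees when probabilities are large enough for cut sparsification, and on Chung–Lu random graphs. They also use sample averages, as Theorem 2 does. Under the linear threshold model, Khalil et al. [14] showed that the spread is supermodular in the deleted edges, so greedy deletion has a guarantee there.

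Another line proves lower bounds. Xie et al. [12] showed NP-hardness and APX-hardness when the budget is strict. When probabilities are extremely small, blocking contains the length-bounded cut problem, for which Lee [15] ruled out constant factors under the Unique Games Conjecture. In that setting, the probability of reaching the target is tiny in both cases. We know of no earlier bound that allows a large budget excess and separates probability near 0 from probability near 1.

The hardness of Label Cut is due to Zhang et al. [5], building on Dinur and Safra [6]. Our constructions adapt several familiar ideas. The coordinate sets behind Eq. (3) form a Bollobás set-pair system [16]. Recursive substitution has been used to amplify the hardness of other cut problems [17]. The comparison of independent sets with their neighborhoods in Eq. (5) appears in the study of graph powers [18]. The level-by-level merging follows the usual analysis of hierarchical percolation [19].

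## 6. CONCLUSION AND FUTURE WORK

Seeding one user has a constant-factor approximation, while protecting one user has no constant-factor bicriteria approximation unless NP $\subseteq$ BPP. On directed networks, protection is equivalent to Label Cut in the sense of Theorems 1 and 2, even if the algorithm may slow all edges by a small power of $n$. On undirected networks, an almost polynomial budget excess is necessary under ETH.

Two questions remain. We have not proved hardness for a polynomial budget factor. For directed networks, this is now equivalent to the same question about Label Cut. We also do not know whether Theorem 4(c) is close to tight, that is, whether subpolynomial $\alpha$ and $\sigma$ together suffice on undirected networks.
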